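# Sensorless Approximation of Feedback Control and Cluster Synchronization of Kuramoto Oscillators via High-gain Pacemaker Bursts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synchronization patterns in the brain can be regulated by closed-loop stimulation, which relies on measurements, or by open-loop stimulation, which does not. This paper determines how much of the former can be achieved by the latter in connected undirected networks of Kuramoto oscillators. The open-loop inputs are pacemakers that emit short prescribed bursts of unrestricted strength at nodes whose natural frequencies are known. All approximations hold between the bursts, and at all times for the undriven nodes. First, we characterize the smooth time-invariant feedback laws that pacemakers approximate on every finite horizon, uniformly in the initial phases and in a compact set of unknown parameters. They are exactly the laws whose input at each driven node depends only on what a phase sensor at that node could reveal. Second, under a distinctness condition on the edge weights, every smooth feedback law qualifies. In that case, the infimum of any expected continuous finite-horizon state cost is the same for pacemakers as for a controller with complete information. Third, for almost every known network, one periodic pacemaker at any node creates a locally exponentially stable solution arbitrarily close to any given phase-locked solution. In an example with $n$ nodes, one pacemaker suffices in this sense, while constant mean-phase feedback gains are needed at $n/2-1$ nodes or more.

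## I. Introduction

Many networks of oscillators function by splitting into groups that are synchronized internally but not with each other. Such *cluster synchronization* is seen in healthy brain activity, and its disruption is associated with Parkinson's disease and epilepsy. Deep brain stimulation conventionally applies a fixed periodic waveform, while its adaptive variants adjust the input according to measurements [1]. A basic question is which control objectives actually require those measurements.

For Kuramoto oscillators, conditions for the stability of cluster synchronization were obtained in [2], [3], and several open-loop methods are available. The work [4] uses a pacemaker to achieve full synchronization. In [5], vibrations of the edge weights stabilize cluster synchronization under a sufficient condition on an averaged system. Periodic inputs that shape the phases of uncoupled oscillators are designed in [6], [7].

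Our starting point is the work of Kokubo, Kato, and Ishii [8], who compared open-loop and closed-loop control on the same model. Their mean-phase feedback can be concentrated on a few nodes. Their pacemakers have constant weights and must drive all nodes of a cluster equally. They conclude that pacemakers are simpler, while feedback offers more freedom in placing the inputs, adapting to the state, and coping with model errors.

In this paper, we let the weights and phase offsets of the pacemakers be prescribed functions of time. We impose no bound on the weights, and we assume that the natural frequencies of the driven nodes are known. The pacemakers act in bursts of arbitrarily small total length, during which the driven nodes may leave the desired trajectory. In this setting, we obtain the following results.

1. A smooth time-invariant feedback law can be approximated by pacemakers at the same nodes if and only if each of its inputs is observable from the phase of the node that receives it (Theorem 7). On a given finite horizon, one signal serves all initial phases and all parameters in a compact set.
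2. If suitable edge weights are distinct (Assumption 3), every smooth feedback law can be approximated, together with any number of derivatives of its flow (Theorem 8). Measurements then cannot lower the infimum of any expected continuous finite-horizon state cost (Theorem 9).
3. Under the same assumption, any stabilizing mean-phase feedback can be replaced by pacemakers at the same nodes. Periodic signals give cluster phase cohesiveness with any tolerance, and aperiodic signals give convergence to cluster synchronization (Theorem 10).
4. For almost every known network, one periodic pacemaker stabilizes a solution arbitrarily close to any given phase-locked solution. For a given periodic cluster pattern, one pacemaker per cluster does so for almost all intra-cluster weights (Theorem 11 and Proposition 12).

The mechanism is that the driven oscillator itself acts as the sensor and the controller. Its neighbors shift its phase slightly, and the pacemaker amplifies the shift. A pacemaker alone can apply only Möbius transformations to a phase [9]. However, the oscillator also receives its own influence back from its neighbors, and we show that this echo removes the restriction.

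Our tools come from geometric control. We use the enlargement technique of Jurdjevic and Kupka [10] on the group of diffeomorphisms. Approximate controllability on that group was proved for driftless systems with a sufficiently rich Lie algebra in [11]. A Hamiltonian counterpart was proved for a class of mechanical systems in [12], and our small-time setting is similar to the one used there. These results do not apply here, since the undriven nodes move only through a drift of bounded speed. Generating polynomials by brackets, and using them to separate systems with different coefficients, is an idea from ensemble control [13]. The use of one controlled component as an interface to a larger system appears in quantum control [14]. Our contribution is to identify exactly which feedback laws pacemakers generate in a Kuramoto network, and to derive the consequences listed above.

The paper proceeds as follows. Section II formulates the problem. Section III characterizes the feedback laws that pacemakers reproduce, and Section IV treats optimal performance. Section V gives the results on cluster synchronization. Section VI discusses limitations, Section VII presents an analytical example, and Section VIII concludes.

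*Notations:* Let $\mathbb T^n$ be the $n$-torus, $\mathrm i$ the imaginary unit, $z_j:=e^{\mathrm i\theta_j}$, and $\partial_j:=\partial/\partial\theta_j$. Phase vectors are compared through $\max_j|z_j-z_j'|$. Vector fields act on functions as derivations, $[X,Y]:=XY-YX$, and $e^{tX}$ is the flow of $X$. For a diffeomorphism $G$, let $G^*X:=(DG)^{-1}(X\circ G)$. A complex function or vector field is said to belong to a real space if its real and imaginary parts do. The all-ones vector is $\mathbf 1$, and $e_p$ is the $p$th unit vector.

## II. Preliminaries

This section introduces the two types of control and the sense in which one reproduces the other. It then collects the general rules for combining signals.

### A. Problem Setup

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph without self-loops, where $\mathcal V=\{1,\dots,n\}$ and $n\ge2$. The weights satisfy $a_{jl}=a_{lj}>0$ on the edges and vanish otherwise. Given a nonempty set $D\subset\mathcal V$ of *driven nodes*, we consider

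$$\dot\theta_j=\omega_j+\sum_{l=1}^n a_{jl}\sin(\theta_l-\theta_j)+w_j,\qquad w_j=0\ \text{ for } j\notin D. \tag{1}$$

We write $f=\sum_jf_j\partial_j$ for the uncontrolled vector field.

The parameter $\mu:=(\omega,(a_{jl}))$ is only known to lie in a compact set $\mathcal P$. Throughout the paper, the graph and the frequencies $\omega_p$, $p\in D$, are the same for all $\mu\in\mathcal P$. We call the network *known* if $\mathcal P$ is a single point. A *state* is a pair $\xi=(\theta,\mu)\in\mathcal X:=\mathbb T^n\times\mathcal P$, where $\mu$ is constant in time.

Let $\mathcal F$ be the algebra of real functions on $\mathcal X$ whose $\theta$-derivatives of all orders exist and are jointly continuous. Let $\|\cdot\|_r$ be the supremum on $\mathcal X$ of these derivatives up to order $r$. All vector fields have the form $\sum_jX_j\partial_j$ with $X_j\in\mathcal F$. Unless stated otherwise, convergence and boundedness of functions, vector fields, and maps refer to all the norms $\|\cdot\|_r$. This topology is metrizable, and composition of maps is continuous in it.

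The first type of control is given by pacemakers,

$$w_p=v_p(t)\sin(\Omega t+\alpha_p(t)-\theta_p),\qquad p\in D. \tag{2}$$

A *signal* is a choice of piecewise constant weights $v_p\ge0$ and offsets $\alpha_p$, with finitely many switchings on bounded intervals. It does not depend on $\xi$. The carrier frequency $\Omega$ is arbitrary. We work in the frame rotating at this frequency, which amounts to subtracting $\Omega$ from every $\omega_j$ and setting $\Omega=0$. The flow of (1) and (2) from time $0$ to time $t$ is denoted by $\Phi_t$.

The second type is a *feedback law*,

$$w_p=u_p(t,\theta,\mu),\qquad p\in D, \tag{3}$$

where $t\mapsto u_p(t,\cdot)\in\mathcal F$ is continuous. It may use all phases and the true parameters. Its closed-loop flow is denoted by $\Psi_t$.

### B. Reproducibility and Observability

**Definition 1.** A feedback law is *reproducible to order $r$* if the following holds for all $T,\epsilon>0$. There are a signal on $[0,T]$ and a finite union of intervals $\Gamma\subset[0,T)$, called the *bursts*, such that

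1. $\Gamma$ has total length at most $\epsilon$, and all $v_p$ vanish outside $\Gamma$;
2. $\|\Phi_t-\Psi_t\|_r\le\epsilon$ for all $t\in[0,T]\setminus\Gamma$;
3. the undriven phases of $\Phi_t(\xi)$ and $\Psi_t(\xi)$ are within $\epsilon$ for all $t\in[0,T]$ and $\xi\in\mathcal X$.

We say *reproducible* when $r=0$.

**Definition 2.** Two initial states are *indistinguishable at $p\in D$* if, under every signal, they produce the same function $\theta_p(\cdot)$.

Let $\mathfrak s_j$ be the real span of $\partial_j$, $\cos\theta_j\,\partial_j$, and $\sin\theta_j\,\partial_j$. It is the Lie algebra generated by the last two fields, and it is spanned by brackets of its own elements. As in nonlinear observability theory [15], we define the *observation algebra* $\mathcal O_p$ for $p\in D$. It is the smallest closed subalgebra of $\mathcal F$ that contains $1$, $\cos\theta_p$, and $\sin\theta_p$ and is invariant under $f$ and all $\mathfrak s_q$, $q\in D$.

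Several results use a condition on the weights. We call an edge $(j,l)$ *distinguished at $j$* if the range of $a_{jl}$ over $\mathcal P$ is disjoint from the range of $a_{jl'}$ for every other neighbor $l'$ of $j$.

**Assumption 3.** Every undriven node is the end of a path $j_0,j_1,\dots,j_k$ with $j_0\in D$ in which each edge $(j_{r},j_{r+1})$ is distinguished at $j_r$.

For a known network with pairwise distinct weights, this holds for every $D$, including a single node. It continues to hold if the weights are only known to lie in disjoint intervals. It places no restriction on the frequencies of the undriven nodes.

### C. Combination of Signals

We use the following standard fact [16, Ch. 8].

**(F)** Let $X^k_t$ and $X_t$ be time-dependent vector fields on $[0,T]$ that are piecewise continuous in $t$ and bounded uniformly in $k$ and $t$. If $\int_0^tX^k_s\,ds\to\int_0^tX_s\,ds$ uniformly in $t$, then their flows converge uniformly in $t$.

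Uniformity in $\mu$ follows by applying the cited result along convergent sequences in $\mathcal P$. In particular, $e^{tX}$ is continuous in $X$, and $(e^{tX/N}\circ e^{tY/N})^N\to e^{t(X+Y)}$.

For $\tau\ge0$, let $\mathcal R(\tau)$ be the set of limits of the end maps of signals whose durations tend to $\tau$. Define

$$\mathcal W:=\{(X,c): c\ge0,\ e^{tX}\in\mathcal R(ct)\ \text{for all } t\ge0\},$$

$$\mathcal L:=\{Z:(Z,0)\in\mathcal W,\ (-Z,0)\in\mathcal W\}.$$

Thus $\mathcal L$ consists of the fields whose flows, forward and backward, are approximated by arbitrarily short signals.

**Lemma 4.** The following statements hold.

1. $\mathcal W$ is a closed convex cone containing $(f,1)$.
2. If $Z\in\mathcal L$ and $(X,c)\in\mathcal W$, then $((e^Z)^*X,c)\in\mathcal W$.
3. If $(X_\lambda+\lambda Z,1)\in\mathcal W$ for all $\lambda\in\mathbb R$ and the family $X_\lambda$ is bounded, then $Z\in\mathcal L$.
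4. $\mathcal L$ is a closed Lie algebra containing $\mathfrak s_p$ for all $p\in D$.

*Proof.* Concatenation gives $\mathcal R(\tau)\circ\mathcal R(\tau')\subset\mathcal R(\tau+\tau')$. By a diagonal argument, if $G_k\in\mathcal R(\tau_k)$, $G_k\to G$, and $\tau_k\to\tau$, then $G\in\mathcal R(\tau)$. These facts and (F) show that $\mathcal W$ is a closed convex cone, and the zero signal gives $(f,1)$.

Statement 2 holds because the flow of $(e^Z)^*X$ is $e^{-Z}\circ e^{tX}\circ e^Z$. For statement 3, divide by $|\lambda|$ and let $\lambda\to\pm\infty$.

By statement 1, $\mathcal L$ is a closed linear space. For $X,Z\in\mathcal L$, it contains $(e^{sZ})^*X$, and hence the derivative $[Z,X]$ at $s=0$. Constant signals give $(f+\lambda Y,1)\in\mathcal W$ for $Y=\cos\theta_p\,\partial_p$ and $Y=\sin\theta_p\,\partial_p$. Statement 3 now yields $\mathfrak s_p\subset\mathcal L$. ∎

Since $\mathcal W$ is closed and convex, it also contains the average of any continuous family of its elements over a compact interval.

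## III. Reproduction of Feedback by Pacemakers

We first determine what can be done within one short burst. We then characterize the reproducible feedback laws.

### A. Operations Available in a Burst

The next lemma is the core of the paper.

**Lemma 5.** For every $p\in D$ and $u\in\mathcal O_p$, we have $u\,\partial_p\in\mathcal L$.

*Proof.* Write $\vartheta:=\theta_p$ and $\partial:=\partial_p$, and let $x$ collect the other phases and $\mu$. Let $h=h_1+\mathrm ih_2:=\sum_la_{pl}z_l$. Then $f=H+F$, where

$$H=(\omega_p+h_2\cos\vartheta-h_1\sin\vartheta)\,\partial,$$

$$F=F_0+e^{\mathrm i\vartheta}\zeta+e^{-\mathrm i\vartheta}\bar\zeta,\qquad \zeta:=\frac1{2\mathrm i}\sum_la_{pl}\bar z_l\,\partial_l. \tag{4}$$

The fields $F_0$ and $\zeta$ do not depend on $\vartheta$ and have no $\partial$-component. Define

$$\mathcal A:=\{a\in\mathcal F:\ \partial a=0,\ a\,\partial\in\mathcal L\}.$$

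Taking brackets with $\mathfrak s_p$ shows that $a\,\mathfrak s_p\subset\mathcal L$ for $a\in\mathcal A$. Since $[a\cos\vartheta\,\partial,\,b\sin\vartheta\,\partial]=ab\,\partial$, the set $\mathcal A$ is a closed algebra containing the constants.

*Step 1: The input from the neighbors.* We show that $h_1,h_2\in\mathcal A$. Let $Y=\sin\vartheta\,\partial$ and $G=e^{\lambda Y}$. From $[Y,\partial]=-\cos\vartheta\,\partial$ and $[Y,\cos\vartheta\,\partial]=-\partial$, we obtain $G^*Y=Y$ and

$$G^*\partial=(\cosh\lambda-\sinh\lambda\cos\vartheta)\,\partial,\qquad G^*(\cos\vartheta\,\partial)=(\cosh\lambda\cos\vartheta-\sinh\lambda)\,\partial .$$

By Lemma 4, $(G^*f,1)\in\mathcal W$. Pull this field back by the rotations $e^{\beta\partial}$ and average over $\beta\in[0,2\pi]$. This replaces each coefficient by its mean in $\vartheta$, so

$$\Big(F_0+m_\lambda\zeta+\bar m_\lambda\bar\zeta+(\omega_p\cosh\lambda-h_2\sinh\lambda)\,\partial,\ 1\Big)\in\mathcal W .$$

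Here $m_\lambda$ is the mean of $e^{\mathrm iG(\vartheta)}$, and thus $|m_\lambda|\le1$. Because $\omega_p$ is the same for all $\mu$, the field $\omega_p\cosh\lambda\,\partial$ lies in $\mathcal L$ and can be subtracted. Statement 3 of Lemma 4, with $\sinh\lambda$ as the parameter, gives $h_2\in\mathcal A$.

The choice $Y=\cos\vartheta\,\partial$ gives $h_1\in\mathcal A$ in the same way. Hence $H\in\mathcal L$, and therefore $(F,1)\in\mathcal W$.

*Step 2: Differentiation along the network.* We claim that

$$(Fa)\,Y\in\mathcal L\qquad\text{for all } a\in\mathcal A,\ Y\in\mathfrak s_p. \tag{5}$$

Take $Y_1=y_1\partial$ and $Y_2=y_2\partial$ in $\mathfrak s_p$, and put $y(\beta,\vartheta):=y_1(\vartheta)\cos\beta+y_2(\vartheta)\sin\beta$. For $s>0$, let $k(\beta,\cdot)$ be the time-$s$ map of the field $y(\beta,\cdot)\,\partial$ on the circle. It is $2\pi$-periodic in $\beta$.

For $\lambda\in\mathbb R$, the functions $\cos(\beta+\lambda a)$ and $\sin(\beta+\lambda a)$ belong to $\mathcal A$, since their power series converge in $\mathcal F$. Thus $Z:=s\,y(\beta+\lambda a,\vartheta)\,\partial$ belongs to $\mathcal L$, and

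$$e^Z(x,\vartheta)=\big(x,\ k(\beta+\lambda a(x),\vartheta)\big).$$

With subscripts $\beta$ and $\vartheta$ denoting partial derivatives, the chain rule gives

$$(e^Z)^*F=F(x,k)-\lambda\,(Fa)(x,k)\,\frac{k_\beta}{k_\vartheta}\,\partial ,$$

where $k$ and its derivatives are evaluated at $(\beta+\lambda a(x),\vartheta)$.

Now average over $\beta\in[0,2\pi]$. For each fixed $x$, the shift $\lambda a(x)$ disappears by periodicity. We obtain $(\tilde F_s-\lambda I_s\partial,1)\in\mathcal W$, where $\tilde F_s$ is independent of $\lambda$ and

$$I_s:=\frac1{2\pi}\int_0^{2\pi}(Fa)(x,k(\beta,\vartheta))\,\frac{k_\beta(\beta,\vartheta)}{k_\vartheta(\beta,\vartheta)}\,d\beta .$$

By statement 3 of Lemma 4, $I_s\partial\in\mathcal L$ for every $s>0$.

We next let $s\to0$. We have $k=\vartheta+sy+\frac{s^2}2yy_\vartheta+O(s^3)$. With $b:=Fa$, the integrand equals

$$s\,b\,y_\beta+s^2\Big[\tfrac12b\,(yy_\vartheta)_\beta+b_\vartheta\,yy_\beta-b\,y_\beta y_\vartheta\Big]+O(s^3)$$

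in every norm $\|\cdot\|_r$. All explicit terms except $-b\,y_\beta y_\vartheta$ are $\beta$-derivatives of periodic functions. The mean of $-y_\beta y_\vartheta$ is $\frac12(y_1y_2'-y_2y_1')$. Therefore

$$2s^{-2}I_s\,\partial\ \longrightarrow\ (Fa)\,[Y_1,Y_2].$$

Since $\mathcal L$ is closed and such brackets span $\mathfrak s_p$, (5) follows.

*Step 3: Invariance of $\mathcal A$.* Let $E_r:=e^{\mathrm ir\vartheta}\partial$, so that

$$[E_r,E_{r'}]=\mathrm i(r'-r)E_{r+r'}. \tag{6}$$

The space $\mathcal L$ is closed and invariant under rotations of $\vartheta$, so it contains the Fourier components in $\vartheta$ of each of its elements. For $a\in\mathcal A$, the components of $(Fa)E_0$ are $(F_0a)E_0$, $(\zeta a)E_1$, and $(\bar\zeta a)E_{-1}$. Bracketing the last two with $E_{-1}$ and $E_1$, respectively, shows that $\mathcal A$ is invariant under $F_0$, $\zeta$, and $\bar\zeta$. It is also invariant under every $Y\in\mathfrak s_q$ with $q\in D\setminus\{p\}$, because $[Y,a\partial]=(Ya)\partial$.

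*Step 4: The echo.* By (4) and the symmetry of the weights,

$$\sigma:=\zeta h=\frac12\sum_la_{pl}^2>0 .$$

This function lies in $\mathcal A$ by Step 3 and depends only on $\mu$. By the Weierstrass theorem, $1/\sigma\in\mathcal A$.

The second Fourier component of $(Fh)E_1\in\mathcal L$ is $\sigma E_2$. Hence, for every $a\in\mathcal A$,

$$[(a/\sigma)E_0,\ \sigma E_2]=2\mathrm i\,aE_2\in\mathcal L .$$

Repeated brackets with $E_1$ give $aE_r\in\mathcal L$ for all $r\ge2$. Together with conjugation and $a\,\mathfrak s_p\subset\mathcal L$, this covers all $r\in\mathbb Z$.

Let $\mathcal T$ be the closure of the real trigonometric polynomials in $\vartheta$ with coefficients in $\mathcal A$. We have shown that $\mathcal T\partial\subset\mathcal L$. The set $\mathcal T$ is a closed algebra containing $1$, $\cos\vartheta$, and $\sin\vartheta$. By (4) and Steps 1 and 3, it is invariant under $f$ and all $\mathfrak s_q$, $q\in D$. Thus $\mathcal O_p\subset\mathcal T$. ∎

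Alternating such bursts with free motion produces a closed loop.

**Lemma 6.** If $u_p(t,\cdot)\in\mathcal O_p$ for all $t$ and all $p\in D$, then the feedback law is reproducible to every order.

*Proof.* By Lemma 5, $Z_t:=\sum_pu_p(t,\cdot)\partial_p\in\mathcal L$. Let $\tau=T/N$. Consider the ideal motion that, for $k=0,\dots,N-1$, applies the map $e^{\tau Z_{k\tau}}$ at time $k\tau$ and then follows $f$ for time $\tau$.

At the end of each interval, this motion agrees with the flow of the field that equals $2Z_{k\tau}$ on the first half of the $k$th interval and $2f$ on the second half. By (F), that flow converges to $\Psi_t$ uniformly in $t$. Within one interval, the ideal motion changes by $O(\tau)$. Hence we can fix $N$ so that it stays within $\epsilon/2$ of $\Psi_t$ in $\|\cdot\|_r$.

Each of the $N$ maps $e^{\tau Z_{k\tau}}$ lies in $\mathcal R(0)$. Replace it by an approximating signal at the start of its interval, and use the zero signal on the rest of the interval. As the approximations improve, the total length of these bursts tends to zero. By continuity of composition, the flow outside the bursts converges uniformly to the ideal motion. Finally, the undriven phases have speeds bounded independently of the signal, so their displacement during a burst tends to zero. ∎

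### B. Characterization of Reproducible Feedback Laws

We now state the first main result. It does not require Assumption 3.

**Theorem 7.** Consider the Kuramoto oscillators (1) in the setting of Section II-A. A time-invariant feedback law is reproducible if and only if, for every $p\in D$,

$$u_p(\xi)=u_p(\xi')\quad\text{whenever $\xi$ and $\xi'$ are indistinguishable at } p. \tag{7}$$

*Proof.* Suppose that the law is reproducible, and let $\xi,\xi'$ be indistinguishable at $p$. For every $\epsilon$, the $p$th phases of $\Psi_t(\xi)$ and $\Psi_t(\xi')$ are within $2\epsilon$ outside a set of times of length at most $\epsilon$. By continuity, they coincide on $[0,T]$. Differentiating at $t=0$ shows that $f_p+u_p$ takes the same value at $\xi$ and $\xi'$. The zero signal shows the same for $f_p$, and (7) follows.

Conversely, assume (7). Suppose that all functions in $\mathcal O_p$ agree at $\xi$ and $\xi'$. Let $X_1,\dots,X_k$ be the vector fields of (1) under constant signals. Each of them leaves $\mathcal O_p$ invariant. The function

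$$(t_1,\dots,t_k)\mapsto z_p\big(e^{t_kX_k}\circ\cdots\circ e^{t_1X_1}(\xi)\big)$$

is real analytic on $\mathbb R^k$. Its derivatives at the origin are $(X_1^{r_1}\cdots X_k^{r_k}z_p)(\xi)$, which are values of elements of $\mathcal O_p$. It is therefore unchanged when $\xi$ is replaced by $\xi'$. So the two states are indistinguishable at $p$, and $u_p(\xi)=u_p(\xi')$.

Thus $\mathcal O_p$ separates every pair of points that $u_p$ separates. By the Stone–Weierstrass theorem, $u_p$ is a uniform limit of functions $u_p^k\in\mathcal O_p$. Since $u_p$ is Lipschitz in $\theta$, Gronwall's inequality shows that the closed-loop flows of $u^k$ converge uniformly to $\Psi_t$ on $[0,T]\times\mathcal X$. Applying Lemma 6 to $u^k$ for large $k$ completes the proof. ∎

Condition (7) always holds if $u_p$ depends only on $\theta_p$ and the local mean field $\sum_la_{pl}z_l$. Indeed, that field is determined by $\theta_p$, $\partial_pf_p$, and $\partial_p^2f_p$. On the other hand, (7) can fail in symmetric networks. If two undriven leaves are attached to $p$ with equal weights and frequencies, a reproducible $u_p$ must be symmetric in their phases.

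### C. Networks with Distinct Weights

Under Assumption 3, no such restriction remains.

**Theorem 8.** Consider the Kuramoto oscillators (1) in the setting of Section II-A, and suppose that Assumption 3 holds. Then $\mathcal O_p=\mathcal F$ for all $p\in D$, and every feedback law (3) is reproducible to every order.

*Proof.* By Lemma 6, it suffices to prove the first claim. Let $\mathfrak d$ be the set of vector fields that leave $\mathcal O_p$ invariant. It is a closed Lie algebra containing $f$ and all $\mathfrak s_q$, $q\in D$.

We first show that $\mathfrak s_j\subset\mathfrak d$ for all $j$. Suppose that $\mathfrak s_j\subset\mathfrak d$, and define $h$, $\zeta$, and $E_r$ as in the proof of Lemma 5, with $j$ in place of $p$. The first Fourier component of $f$ in $\theta_j$ is

$$G=z_j\zeta+\tfrac{\mathrm i}2\bar hE_1 .$$

It lies in $\mathfrak d$, being a combination of $[\partial_j,f]$ and $[\partial_j,[\partial_j,f]]$. By (6),

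$$G-\tfrac12[E_1,[E_{-1},G]]=z_j\zeta,\qquad [E_{-1},z_j\zeta]=\mathrm i\zeta .$$

Hence $X:=\sum_la_{jl}\bar z_l\partial_l$ lies in $\mathfrak d$, and so does $[X,\bar X]=2\mathrm i\sum_la_{jl}^2\partial_l$. Bracketing $X$ repeatedly with the latter field gives

$$\sum_l\chi(a_{jl})\,\bar z_l\,\partial_l\in\mathfrak d\qquad\text{for every odd polynomial }\chi .$$

On a compact subset of $(0,\infty)$, odd polynomials approximate every continuous function uniformly. If $(j,l)$ is distinguished at $j$, let $\chi$ tend to $1$ on the range of $a_{jl}$ and to $0$ on the ranges of the other weights at $j$. This gives $\bar z_l\partial_l\in\mathfrak d$, and hence $\mathfrak s_l\subset\mathfrak d$. By Assumption 3, induction along paths reaches every node.

Next, suppose that $z_j\in\mathcal O_p$, as is the case for $j=p$. Then $f_j=\operatorname{Im}(\bar z_j\,fz_j)\in\mathcal O_p$. For each neighbor $l$ of $j$, the algebra $\mathcal O_p$ therefore contains

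$$\partial_lf_j=a_{jl}\cos(\theta_l-\theta_j),\qquad -\partial_l^2f_j=a_{jl}\sin(\theta_l-\theta_j).$$

It contains the sum of their squares $a_{jl}^2$, and so also $a_{jl}$ and $1/a_{jl}$ by the Weierstrass theorem. Consequently it contains $z_l$ and $\omega_j$. Since $\mathcal G$ is connected, $\mathcal O_p$ contains all $z_j$ and all entries of $\mu$. The trigonometric polynomials in $\theta$ with coefficients polynomial in $\mu$ are dense in $\mathcal F$, so $\mathcal O_p=\mathcal F$. ∎

The feedback law may depend on $\mu$, whereas the signal does not. One fixed signal therefore approximates, on each network in $\mathcal P$, the controller designed for that particular network.

## IV. Optimal Performance without Measurements

Optimal controllers need not be smooth or memoryless. In this section, we compare pacemakers with all controllers at once.

Fix $T>0$ and continuous functions $\ell,\ell_T:\mathcal X\to\mathbb R$. For example, $\ell$ may measure the spread of the phases within the clusters. The cost of a trajectory is

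$$C=\int_0^T\ell(\xi(t))\,dt+\ell_T(\xi(T)).$$

Let $C(\xi;v,\alpha)$ be the cost from the initial state $\xi$ under a signal $(v,\alpha)$. Let $C^*(\xi)$ be the infimum of the cost over all integrable inputs $(w_p)_{p\in D}$ in (1). This is the value for a controller that knows the initial phases and the parameters exactly. It is bounded and upper semicontinuous in $\xi$.

**Theorem 9.** Consider the Kuramoto oscillators (1) in the setting of Section II-A, and suppose that Assumption 3 holds. Then, for every Borel probability measure $\nu$ on $\mathcal X$,

$$\inf_{(v,\alpha)}\int C(\xi;v,\alpha)\,d\nu(\xi)=\int C^*(\xi)\,d\nu(\xi). \tag{8}$$

*Proof.* Along each trajectory, a signal produces a bounded input, so the left-hand side is at least the right-hand side. For the reverse inequality, write $\xi=(x,\varphi)$, where $\varphi\in\mathbb T^{|D|}$ collects the driven phases.

*Step 1: Resets at discrete times.* Let $\tau=T/N$ and $c(\xi):=\int_0^\tau\ell(e^{tf}\xi)\,dt$. Define continuous functions on $\mathcal X$ backward in $k$ by

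$$Q_N:=\ell_T,\qquad W_k(x,\varphi):=\min_{\varphi'}Q_k(x,\varphi'),\qquad Q_{k-1}:=c+W_k\circ e^{\tau f}.$$

Then $W_0$ is the least cost among motions that follow $f$ and have $\varphi$ reset at the times $0,\tau,\dots,T$.

Take a trajectory $(x(t),\varphi(t))$ generated by an integrable input, and reset the driven phases to $\varphi(k\tau)$ at time $k\tau$. As $N\to\infty$, the resulting driven phases converge uniformly to $\varphi(t)$. The other phases converge by Gronwall's inequality. Hence $\limsup_NW_0\le C^*$ pointwise. As these functions are uniformly bounded, Fatou's lemma gives

$$\limsup_{N\to\infty}\int W_0\,d\nu\le\int C^*\,d\nu. \tag{9}$$

*Step 2: One nearly optimal reset.* We claim that for every probability measure $\nu'$, every $k$, and every $\eta>0$, some $R\in\mathcal R(0)$ satisfies

$$\int Q_k\circ R\,d\nu'<\int W_k\,d\nu'+\eta. \tag{10}$$

By uniform continuity, there is a Borel function $b(x)\in\mathbb R^{|D|}$ with finitely many values such that

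$$\int Q_k(x,b(x))\,d\nu'<\int W_k\,d\nu'+\eta .$$

After approximating $b$ in $L^1(\nu')$, we may keep this inequality and take its entries in $\mathcal F$, still independent of $\varphi$. By adding small constants to the entries, we may also ensure that each set $\{\theta_p=b_p(x)+\pi\}$ is $\nu'$-null, because only countably many constants fail.

By Lemma 5 and Theorem 8, the field $Z:=\sum_{p\in D}\sin(b_p(x)-\theta_p)\,\partial_p$ lies in $\mathcal L$. As $\lambda\to\infty$, we have $e^{\lambda Z}(x,\varphi)\to(x,b(x))$ for $\nu'$-almost every state. By dominated convergence, $R=e^{\lambda Z}$ satisfies (10) for large $\lambda$.

*Step 3: The signal.* Let $\nu_0:=\nu$. For $k=0,\dots,N$, choose $R_k$ by (10) with $\nu'=\nu_k$, and let $\nu_{k+1}$ be the image of $\nu_k$ under $e^{\tau f}\circ R_k$. For $k<N$, (10) reads

$$\int c\circ R_k\,d\nu_k+\int W_{k+1}\,d\nu_{k+1}<\int W_k\,d\nu_k+\eta .$$

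Add these inequalities and (10) for $k=N$. The motion that applies $R_k$ at time $k\tau$ then has expected cost below $\int W_0\,d\nu+(N+1)\eta$.

Replace each $R_k$ by a short approximating signal, and shorten an adjacent interval of free motion by its duration. Since $\ell$ is bounded, the cost of the resulting signal converges uniformly to that of the motion just described. Letting $\eta\to0$ for fixed $N$ and then using (9) proves (8). ∎

As an illustration, let $O$ be an open proper subset of $\mathcal X$. Take $\ell=0$ and $\ell_T=-\min\{1,k\operatorname{dist}(\cdot,\mathcal X\setminus O)\}$, and let $k\to\infty$. By (8), the supremum over signals of the probability that $\xi(T)\in O$ equals the probability that the initial state can be steered into $O$ at time $T$ by some input.

## V. Cluster Synchronization and Phase Cohesiveness

We now turn to stabilization over an infinite horizon.

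### A. Problem Setup

Let $\Pi=\{\mathcal C_1,\dots,\mathcal C_m\}$ be a partition of $\mathcal V$ into clusters that induce connected subgraphs. The cluster synchronization manifold $\mathcal S_\Pi$ consists of the phase vectors that are constant on each cluster. It is invariant for the uncontrolled network if, for all $i,j\in\mathcal C_k$ and all $k'\ne k$,

$$\omega_i=\omega_j,\qquad\sum_{l\in\mathcal C_{k'}}a_{il}=\sum_{l\in\mathcal C_{k'}}a_{jl}. \tag{11}$$

Following [8], we speak of *cluster phase cohesiveness* when the phase differences within the clusters stay below a given tolerance.

### B. Replacement of Mean-phase Feedback by Pacemakers

**Theorem 10.** Consider a reproducible time-invariant feedback law. Let $\mathcal M\subset\mathcal X$ be a compact asymptotically stable set of its closed loop, let $\mathcal K$ be a compact subset of the region of attraction, and let $\epsilon>0$.

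1. There is a periodic signal whose bursts occupy at most a fraction $\epsilon$ of each period and which has the following property. After the first period, every solution starting in $\mathcal K$ is within $\epsilon$ of $\mathcal M$ between the bursts.
2. There is a signal on $[0,\infty)$, possibly unbounded, whose bursts have total length at most $\epsilon$ and which has the following property. Between the bursts, the distance to $\mathcal M$ tends to zero as $t\to\infty$, uniformly over initial states in $\mathcal K$.

If the driven phases are omitted from the distance, both conclusions also hold during the bursts.

*Proof.* Let $\mathcal N(\eta)$ be the closed $\eta$-neighborhood of $\mathcal M$. Choose $\eta\in(0,\epsilon]$ so that closed-loop solutions from $\mathcal N(\eta)$ stay in $\mathcal N(\epsilon/2)$ and converge to $\mathcal M$. Attraction is uniform on compact subsets of the region of attraction, so some $T\ge1$ satisfies

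$$\Psi_T(\mathcal K\cup\mathcal N(\eta))\subset\mathcal N(\eta/2).$$

Reproduce the law on $[0,T]$ with tolerance $\eta/2$, and repeat this signal periodically. Then $\Phi_T$ maps $\mathcal K\cup\mathcal N(\eta)$ into $\mathcal N(\eta)$. On every later period, the solution is within $\eta/2$, in the sense of Definition 1, of a closed-loop solution that stays in $\mathcal N(\epsilon/2)$. This proves statement 1.

For statement 2, let $\epsilon_k=2^{-k}\epsilon$ for $k\ge1$, and choose the corresponding $\eta_k\le\epsilon_k$. Choose $T_k\ge1$ so that $\Psi_{T_k}$ maps $\mathcal N(\eta_{k-1})$ into $\mathcal N(\eta_k/2)$, with $\mathcal K$ in place of $\mathcal N(\eta_0)$. Concatenate signals that reproduce the law on $[0,T_k]$ with tolerance $\eta_k/2$. The $k$th stage ends in $\mathcal N(\eta_k)$. For $k\ge2$, the distance during that stage is at most $(\epsilon_{k-1}+\eta_k)/2$ between the bursts. The total length of the bursts is at most $\sum_k\eta_k/2\le\epsilon$.

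The last assertion follows from item 3 of Definition 1. ∎

The mean-phase feedback of [8] is $w_p=g_p\sin(\theta_{\mathrm{av},k}-\theta_p)$ for $p\in\mathcal C_k$, where $\theta_{\mathrm{av},k}$ is the average phase of $\mathcal C_k$. It is smooth near $\mathcal S_\Pi$, and a cutoff extends it to a feedback law on $\mathbb T^n$.

Consider a known network satisfying (11), and any gains that make $\mathcal S_\Pi$ asymptotically stable. If Assumption 3 holds for $D=\{p:g_p\ne0\}$, then Theorems 8 and 10 apply with $\mathcal M=\mathcal S_\Pi$. Pacemakers at the same nodes thus achieve cluster phase cohesiveness with any tolerance, or convergence to cluster synchronization, in the sense of Theorem 10. Any sparsity of the feedback design is retained, and no mean phase is measured.

### C. Stabilization by Few Pacemakers

A particular pattern can be stabilized with very few driven nodes. We call an uncontrolled solution $\theta^*(t)$ a *periodic pattern* if $\theta^*(t)-\Omega t\mathbf 1$ is $T$-periodic on $\mathbb T^n$ for some $\Omega$ and $T>0$. It is *phase-locked* if this function is constant. We take this $\Omega$ as the carrier frequency, so that $\theta^*$ is $T$-periodic in our frame. The linearization of (1) along $\theta^*$ is

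$$\dot\delta=-L(t)\delta+\sum_{p\in D}e_pw_p, \tag{12}$$

where $L(t)$ is the Laplacian matrix with weights $a_{jl}\cos(\theta_l^*(t)-\theta_j^*(t))$.

**Theorem 11.** Consider a known network that satisfies Assumption 3, and a periodic pattern $\theta^*$ for which (12) is controllable on $[0,T]$. For every $\epsilon>0$, there is a $T$-periodic signal under which (1) has a locally exponentially stable $T$-periodic solution with the following properties.

1. It is within $\epsilon$ of $\theta^*(t)$ between the bursts, which occupy at most a fraction $\epsilon$ of each period.
2. Its undriven phases are within $\epsilon$ of those of $\theta^*(t)$ at all times.
3. It attracts all solutions that start at $t=0$ in a neighborhood of $\theta^*(0)$ that is independent of $\epsilon$.

*Proof.* A controllable $T$-periodic linear system can be made exponentially stable by a $T$-periodic state feedback $w=K(t)\delta$ [17]. We may take $K$ continuous, since the monodromy matrix depends continuously on $K$ in $L^1$. Multiply $K(t)(\theta-\theta^*(t))$ by a smooth cutoff function of $\theta-\theta^*(t)$ that equals $1$ near zero. This gives a feedback law for which $\theta^*(0)$ is a fixed point of $\Psi_T$, and the derivative of $\Psi_T$ there has spectral radius below one.

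Hence there are a norm and a closed ball $B$ around $\theta^*(0)$ on which this derivative has norm at most some $c<1$. By Theorem 8, we can reproduce the law on $[0,T]$ to order one with any tolerance $\eta$. For small $\eta$, the map $\Phi_T$ sends $B$ into itself and contracts it with factor $(1+c)/2$. Its fixed point tends to $\theta^*(0)$ as $\eta\to0$.

Repeat the signal periodically. The solution through the fixed point is exponentially stable and attracts $B$. Properties 1 and 2 follow from Definition 1 for small $\eta$. ∎

The hypotheses are generic, regardless of the number of unstable directions of the pattern.

**Proposition 12.** Fix the connected graph $\mathcal G$.

1. Let $D$ be any single node. For Lebesgue almost all edge weights and natural frequencies, every phase-locked solution satisfies the hypotheses of Theorem 11.
2. Let $D$ contain one node from each cluster. Fix frequencies and inter-cluster weights satisfying (11), and a periodic pattern in $\mathcal S_\Pi$. For almost all intra-cluster weights, this pattern satisfies the hypotheses of Theorem 11.

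*Proof.* In both cases, Assumption 3 holds outside finitely many hyperplanes of weights. It remains to check controllability.

We use the known fact that, for any connected graph and any node $p$, some positive weights give a Laplacian $L$ with $(L,e_p)$ controllable [18]. Here is a short proof. By the Hautus test, we need that no eigenvector vanishes at $p$. Build a spanning tree from $p$ by adding one leaf at a time, with a small weight $\eta$. Suppose that the property is lost at some step along a sequence $\eta\to0$. The offending unit eigenvectors are orthogonal to $\mathbf 1$. Any limit of them is an eigenvector of $L_{\mathrm{old}}\oplus0$ that vanishes at $p$. By induction it is supported on the new leaf, so it is not orthogonal to $\mathbf 1$, a contradiction. Finally, give the edges outside the tree small weights.

For statement 1, parametrize the phase-locked solutions, up to a common phase shift, by $((a_{jl}),\theta^*,\Omega)$ with $\theta_1^*=0$. The natural frequencies in the original frame are then

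$$\omega_j=\Omega-\sum_la_{jl}\sin(\theta_l^*-\theta_j^*).$$

The determinant of the controllability matrix of (12) is analytic in these variables. By the fact above, it is nonzero at $\theta^*=0$ for some weights, so its zero set is null. The map to $((a_{jl}),\omega)$ is a smooth map between manifolds of the same dimension $|\mathcal E|+n$. The image of the zero set is therefore null.

For statement 2, the pattern does not depend on the intra-cluster weights, and $L(t)=L_{\mathrm{intra}}+L_{\mathrm{inter}}(t)$. The determinant of the controllability Gramian on $[0,T]$ is analytic in these weights, so it suffices to find one point where it is nonzero. Applying the fact above to each cluster gives an intra-cluster Laplacian $L_0$ that is controllable from $D$. Take $L_{\mathrm{intra}}=sL_0$. In the rescaled time $st\in[0,1]$, the system matrix converges uniformly to $-L_0$ as $s\to\infty$. For large $s$, the Gramian on $[0,1/s]$ is thus positive definite, and so is the Gramian on $[0,T]$. ∎

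## VI. Discussion

These results refine the comparison made in [8]. Uniform pacemaker weights are needed there because the synchronization manifold must be exactly invariant. Once the driven nodes may leave it briefly, and under Assumption 3, pacemakers need no more driven nodes than any smooth feedback law. They also respond to the initial phases and to unknown constant parameters as that law would.

Feedback keeps three advantages. First, our construction gives no bound on the pacemaker weights or on the switching rate, and the cost in Theorem 9 does not charge for the input. The signals arise from nested limits and should be expected to be very strong. Second, the model has no noise. The bursts amplify small phase shifts of the driven nodes, so they would also amplify disturbances acting on those nodes. Third, Step 1 of Lemma 5 uses the exact natural frequencies of the driven nodes. For a fixed periodic signal, the stable solution of Theorem 11 survives sufficiently small errors in all parameters, but we give no lower bound on this margin.

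The theorems therefore describe what open-loop stimulation can achieve in principle, and they do not provide a practical waveform. Under Assumption 3, they show that a gap in expected finite-horizon performance between the two types of control must come from effects such as input cost, noise, or uncertainty at the driven nodes.

## VII. Example

We illustrate the results with a family of networks that can be analyzed exactly.

### A. One Pacemaker versus Constant Feedback Gains

Consider a ladder with $n=2N$ nodes, where $N\ge2$. The two clusters are identical paths whose edge weights alternate between $1$ and $1/2$. Corresponding nodes of the two paths are joined by edges of weight $3$. All natural frequencies are zero. Let $\theta^*$ equal $0$ on $\mathcal C_1$ and $\pi$ on $\mathcal C_2$. With $L_0$ the Laplacian of one path, the Jacobian at $\theta^*$ is

$$J=\begin{bmatrix}3I-L_0&-3I\\-3I&3I-L_0\end{bmatrix}.$$

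The matrix $L_0$ is irreducible and tridiagonal. Its eigenvalues $\lambda\in[0,4]$ are therefore simple, and its eigenvectors $y$ are nonzero at the end node $1$. Each such pair gives the eigenvectors $(y,y)$ and $(y,-y)$ of $J$, with eigenvalues $-\lambda\le0$ and $6-\lambda\ge2$. These $2N$ eigenvalues are distinct, so $(J,e_1)$ is controllable. The weights at each node are distinct as well. Theorem 11 thus applies with the single driven node $1$, for every $N$.

Now apply mean-phase feedback with constant gains $G=\operatorname{diag}(g_j)$ of any size. Let $P$ be the orthogonal projection that removes the cluster means. It commutes with $J$, and the linearized dynamics transverse to $\mathcal S_\Pi$ are given by the symmetric matrix $J-PGP$ on the range of $P$.

That range contains $N-1$ orthogonal eigenvectors of $J$ with eigenvalues at least $2$. If fewer than $N-1$ gains are nonzero, some unit combination $\delta$ of these eigenvectors vanishes at all controlled nodes. Then $\delta^{\mathrm T}(J-PGP)\delta\ge2$, and the pattern is transversally unstable. Constant gains are therefore needed at $n/2-1$ nodes or more.

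### B. Necessity of the Approximation Error

The same network shows that Theorem 11 cannot hold with zero error. Suppose that a signal at node $1$ keeps $\theta^*$ as an exact solution. The linearization is then

$$\dot\delta=\big(J-\gamma(t)e_1e_1^{\mathrm T}\big)\delta,\qquad \gamma=v_1\cos\alpha_1 .$$

Orthonormalize the vectors $e_1,Je_1,\dots,J^{n-1}e_1$. In this basis, $J$ is tridiagonal with positive off-diagonal entries, and $\gamma$ enters only the first diagonal entry. Nonnegative solutions hence stay nonnegative. Their last $n-1$ coordinates $\delta'$ satisfy $\dot\delta'\ge J'\delta'$ entrywise, where $J'$ is the trailing principal submatrix.

By eigenvalue interlacing, the largest eigenvalue of $J'$ is at least $2$. It has a positive eigenvector $y'$, so $y'^{\mathrm T}\delta'$ grows at least like $e^{2t}$. Thus no signal at node $1$ makes $\theta^*$ itself exponentially stable, although periodic signals stabilize solutions arbitrarily close to it in the sense of Theorem 11.

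## VIII. Conclusion

We have characterized the smooth time-invariant feedback laws that pacemaker bursts of unrestricted strength can reproduce in a connected undirected Kuramoto network, when the natural frequencies of the driven nodes are known. Under a distinctness condition on the weights, all smooth feedback laws are reproducible, and measurements do not improve the optimal expected finite-horizon state cost. For almost every known network, one periodic pacemaker stabilizes any phase-locked pattern up to brief excursions of the driven node and an arbitrarily small error. It remains open how large the pacemaker weights must be for a given accuracy, and how much noise such signals can tolerate.

## References

[1] S. Little et al., "Adaptive deep brain stimulation in advanced Parkinson disease," *Ann. Neurol.*, vol. 74, pp. 449–457, 2013.

[2] T. Menara, G. Baggio, D. S. Bassett, and F. Pasqualetti, "Stability conditions for cluster synchronization in networks of heterogeneous Kuramoto oscillators," *IEEE Trans. Control Netw. Syst.*, vol. 7, pp. 302–314, 2020.

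[3] R. Kato and H. Ishii, "Averaging and cluster synchronization of Kuramoto oscillators," in *Proc. European Control Conf.*, 2021.

[4] Y. Wang and F. J. Doyle III, "Exponential synchronization rate of Kuramoto oscillators in the presence of a pacemaker," *IEEE Trans. Autom. Control*, vol. 58, pp. 989–994, 2013.

[5] Y. Qin, D. S. Bassett, and F. Pasqualetti, "Vibrational control of cluster synchronization: Connections with deep brain stimulation," arXiv:2204.00678, 2022.

[6] A. Zlotnik, R. Nagao, I. Z. Kiss, and J.-S. Li, "Phase-selective entrainment of nonlinear oscillator ensembles," *Nat. Commun.*, vol. 7, 10788, 2016.

[7] K. Ito, H. Kume, and H. Ishii, "Distribution control of stochastic oscillators via periodic feedforward and population-level feedback," arXiv:2507.21441, 2025.

[8] R. Kokubo, R. Kato, and H. Ishii, "Cluster synchronization and phase cohesiveness of Kuramoto oscillators via mean-phase feedback control and pacemakers," arXiv:2507.22778, 2025.

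[9] S. A. Marvel, R. E. Mirollo, and S. H. Strogatz, "Identical phase oscillators with global sinusoidal coupling evolve by Möbius group action," *Chaos*, vol. 19, 043104, 2009.

[10] V. Jurdjevic and I. Kupka, "Polynomial control systems," *Math. Ann.*, vol. 272, pp. 361–368, 1985.

[11] A. Agrachev and A. Sarychev, "Control on the manifolds of mappings with a view to the deep learning," arXiv:2008.12702, 2020.

[12] B. Kazandjian, E. Pozzoli, and M. Sigalotti, "Orbits and attainable Hamiltonian diffeomorphisms of mechanical Liouville equations," arXiv:2509.24960, 2025.

[13] J.-S. Li and N. Khaneja, "Ensemble control of Bloch equations," *IEEE Trans. Autom. Control*, vol. 54, pp. 528–536, 2009.

[14] S. Lloyd, A. J. Landahl, and J.-J. E. Slotine, "Universal quantum interfaces," *Phys. Rev. A*, vol. 69, 012305, 2004.

[15] R. Hermann and A. J. Krener, "Nonlinear controllability and observability," *IEEE Trans. Autom. Control*, vol. 22, pp. 728–740, 1977.

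[16] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[17] P. Brunovský, "Controllability and linear closed-loop controls in linear periodic systems," *J. Differential Equations*, vol. 6, pp. 296–313, 1969.

[18] D. Goldin and J. Raisch, "On the weight controllability of consensus algorithms," in *Proc. European Control Conf.*, 2013.
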